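# A short proof of the limit theorem for kernel-based functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Boente and Fraiman (2000) on the asymptotic distribution of the principal components of kernel-smoothed curves. It covers positive eigenvalues of any multiplicity under their hypotheses: i.i.d. centred continuous curves whose norm has a finite fourth moment, a Lipschitz condition on the covariance or its derivative, and matching conditions on the kernel and bandwidth. The closed-form limits in their statement can fail for non-Gaussian curves, so we obtain the general limits and recover the closed forms in the Gaussian case. Their strong consistency and rate theorems follow under second and fourth moments, respectively.

*MSC:* primary 62H25; 62G07

*Keywords:* Functional principal components; Kernel smoothing; Multiple eigenvalues; Asymptotic distribution

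## 1. Introduction

When the observations are curves, principal components are often computed after some smoothing. Dauxois et al. (1982) developed the asymptotic theory for unsmoothed curves. Rice and Silverman (1991) and Silverman (1996) introduced smoothness through roughness penalties. Boente and Fraiman (2000), BF from now on, convolved each curve with a kernel. Their main result, Theorem 3, says that for small enough bandwidths the estimated eigenvalues, eigenprojections and eigenfunctions keep the root-$n$ limit laws of the unsmoothed ones.

Their proof has two parts. The first compares the smoothed and raw covariance operators, with separate arguments for the bias and the centred fluctuation. The second, which passes from operators to their spectra, is quoted from Dauxois et al. (1982).

That second part is usually done by contour integration of resolvents, as in Hsing and Eubank (2015, Chapter 5) and Koltchinskii and Lounici (2016). One can instead start from the eigenvalue equation. Kokoszka and Reimherr (2013) do so for simple eigenvalues, and Jirak and Wahl (2023) also treat multiple ones. Wahl (2019) obtains expansions of every order in this way, from an eigenvalue separation lemma, a geometric series and the reduced resolvent of the perturbed operator. Stankewitz and Wahl (2026) and Bae and Polonik (2026) give refined bounds for multiple eigenvalues. These works contain sharper expansions than we need, and our starting identity is theirs.

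In this paper we shorten both parts and prove both in full. One first-moment bound replaces the bias and fluctuation arguments. It is an elementary instance of the principle that light presmoothing is negligible, studied for discretely observed curves by Hall et al. (2006) and Zhang and Chen (2007). For the spectral part, we multiply one identity by two fixed operators. This gives the expansions of projections, multiple eigenvalues and eigenfunctions together. There is no contour, series or perturbed resolvent, and no need to separate the sample eigenvalues or to assume the perturbation small. The expansions are known; the contribution is the short route to them.

Section 2 fixes notation and Section 3 bounds the smoothing error. Section 4 proves the three theorems of BF, with their numbering. The proof of Theorem 3 consists of Lemma 1, Propositions 1 and 2, and Section 4.2. The printed statement of that theorem needs corrections, which are explained in Remark 2.

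## 2. Notation and background

Let $X,X_1,X_2,\dots$ be i.i.d. processes on $[0,1]$ with continuous trajectories. Write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2[0,1]$. We assume throughout that
$$EX(t)=0,\qquad EX^2(t)<\infty\quad\text{for all }t,\qquad \sigma^2=E|X|^2<\infty .$$

Let $\mathscr F$ be the Hilbert space of Hilbert–Schmidt operators on $L^2[0,1]$. Its norm is $\|\cdot\|_{\mathscr F}$, and $\|\cdot\|$ is the operator norm. Put $(x\otimes y)u=(y,u)x$. Since $y\otimes y-x\otimes x=(y-x)\otimes y+x\otimes(y-x)$,
$$\|y\otimes y-x\otimes x\|_{\mathscr F}\le |y-x|\,(|x|+|y|)\le |y-x|\,(2|x|+|y-x|). \tag{1}$$

The covariance function is $\gamma(t,s)=EX(t)X(s)$. The covariance operator and its empirical version are
$$\Gamma=E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$
Let $\lambda_1\ge\lambda_2\ge\dots\ge 0$ be the eigenvalues of $\Gamma$, with orthonormal eigenfunctions $\phi_k$.

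Fix $j$ such that $\mathscr M=\{k:\lambda_k=\lambda_j\}$ is finite or, equivalently, $\lambda=\lambda_j>0$. Put
$$m=\#\mathscr M,\qquad P=\sum_{k\in\mathscr M}\phi_k\otimes\phi_k,\qquad Q=I-P .$$
As $\Gamma$ is compact and $\lambda>0$, the operator $\lambda I-\Gamma$ has a bounded inverse on the range of $Q$. Let $W$ be this inverse, extended by zero on the range of $P$. Then $W$ is self-adjoint and
$$W(\lambda I-\Gamma)=Q,\qquad P(\lambda I-\Gamma)=0,\qquad WP=0. \tag{2}$$
For self-adjoint $A$, let $\mu(A)\in\mathbb R^m$ list in decreasing order the eigenvalues of the matrix $((A\phi_k,\phi_l))_{k,l\in\mathscr M}$. The map $\mu$ is continuous and positively homogeneous.

We use three classical facts.

**F1** (Weyl's inequality). The $k$th largest eigenvalues of two non-negative compact operators $A$ and $B$ differ by at most $\|A-B\|$.

**F2** (Ledoux and Talagrand, 1991, Chapters 7, 8 and 10). Let $S_n$ be the sum of $n$ i.i.d. centred, integrable random elements $Y_i$ of a separable Hilbert space. Then $S_n/n\to0$ a.s. If $E\|Y_1\|^2<\infty$, then $S_n/\sqrt n$ converges in distribution to a centred Gaussian element with the covariance of $Y_1$, and $\|S_n\|=O(\sqrt{n\log\log n})$ a.s.

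**F3** (Anderson, 2003, Theorem 13.3.1). Suppose the entries on and above the diagonal of a symmetric $m\times m$ random matrix have a density $q(t_1,\dots,t_m)$ that depends only on the eigenvalues $t_1>\dots>t_m$. Then the eigenvalues have density
$$\frac{\pi^{m(m+1)/4}}{c_m}\,q(t_1,\dots,t_m)\prod_{k<l}(t_k-t_l),\qquad c_m=\prod_{l=1}^m\int_0^\infty x^{l/2-1}e^{-x}\,dx .$$

## 3. The kernel-based estimates

Let $K\ge0$ satisfy $\int K=1$, and put $K_h=h^{-1}K(\cdot/h)$. As in BF, extend each trajectory by $X(0)$ to the left of $0$ and by $X(1)$ to the right of $1$. For $0\le t\le 1$, set
$$X_h(t)=\int K_h(t-s)X(s)\,ds=\int K(z)X(t-hz)\,dz,$$
and let
$$\Gamma_{nh}=\frac1n\sum_{i=1}^nX_{ih}\otimes X_{ih}.$$
The estimates are the decreasingly ordered eigenvalues $\hat\lambda_{kh}$ of $\Gamma_{nh}$, measurably chosen orthonormal eigenfunctions $\hat\phi_{kh}$, and the projection $\hat P_h=\sum_{k\in\mathscr M}\hat\phi_{kh}\otimes\hat\phi_{kh}$. When $m=1$, the sign is chosen so that $(\hat\phi_{jh},\phi_j)\ge0$.

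### 3.1. The smoothing error

Write $\kappa_\alpha=\int|z|^\alpha K(z)\,dz$, and let $\partial_2$ denote differentiation in the second variable. We consider two conditions, indexed by $\alpha=1,2$.

**(A1)** $\kappa_1<\infty$ and $|\gamma(t,s)-\gamma(t,t)|\le C|t-s|$ on $[0,1]^2$.

**(A2)** $\kappa_2<\infty$, $\gamma$ is continuously differentiable, and $|\partial_2\gamma(t,s)-\partial_2\gamma(t,t)|\le C|t-s|$ on $[0,1]^2$.

These are the conditions in Proposition 3(b) and (c) of BF, except that we do not need $\int zK(z)\,dz=0$. Both enter through the even function
$$\omega(u)=\Big(\int_{\mathbb R}(X(t+u)-X(t))^2\,dt\Big)^{1/2}.$$

**Lemma 1.** *Under* (A$\alpha$) *there is a constant $L$ such that $E\omega^2(u)\le L|u|^\alpha$ for all $u$.*

**Proof.** Take $u>0$. The integrand vanishes outside $[-u,1]$. For $s,t\in[0,1]$,
$$d(t,s)=E(X(s)-X(t))^2=[\gamma(t,t)-\gamma(t,s)]+[\gamma(s,s)-\gamma(s,t)].$$
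Under (A1), $d(t,s)\le2C|t-s|$, so $E\omega^2(u)\le 2C(1+u)\min(u,1)\le4Cu$.

Under (A2), put $g(t)=\partial_2\gamma(t,t)$ and $B=2\max|g|+C$. Each bracket is an integral of $\partial_2\gamma$, whence
$$d(t,s)\le(s-t)(g(s)-g(t))+C(s-t)^2\le B|s-t| .$$
For $u>1$ this gives $E\omega^2(u)\le B(1+u)\le2Bu^2$. For $u\le1$, the intervals $[-u,0]$ and $[1-u,1]$ contribute at most $Bu^2$ each. On the remaining interval the terms in $g$ telescope:
$$\int_0^{1-u}d(t,t+u)\,dt\le u\Big(\int_{1-u}^1g-\int_0^ug\Big)+Cu^2\le Bu^2. \qquad\square$$

**Proposition 1.** *Under* (A$\alpha$), *$\delta_h^2=E|X_h-X|^2\le L\kappa_\alpha h^\alpha$, and for every $n$*
$$E\|\Gamma_{nh}-\Gamma_n\|_{\mathscr F}\le\delta_h(2\sigma+\delta_h).$$

**Proof.** Jensen's inequality gives $|X_h-X|^2\le\int K(z)\,\omega^2(hz)\,dz$, so the first claim follows from Lemma 1. For the second, apply (1) to each summand of $\Gamma_{nh}-\Gamma_n$ and use the Cauchy–Schwarz inequality. $\square$

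## 4. Asymptotic results

All three theorems rest on the following deterministic statement.

**Proposition 2.** *Let $\hat\Gamma\in\mathscr F$ be self-adjoint and non-negative, with decreasingly ordered eigenvalues $\hat\lambda_k$ and orthonormal eigenfunctions $\hat\phi_k$. Put $\hat P=\sum_{k\in\mathscr M}\hat\phi_k\otimes\hat\phi_k$, $\Delta=\hat\Gamma-\Gamma$ and $\varepsilon=\|\Delta\|_{\mathscr F}$. Then*

(a) $\hat P-P=W\Delta P+P\Delta W+O(\varepsilon^2)$, *and* $\hat P-P=O(\varepsilon)$;

(b) $(\hat\lambda_k-\lambda)_{k\in\mathscr M}=\mu(\Delta)+O(\varepsilon^2)$;

(c) *if $m=1$ and $(\hat\phi_j,\phi_j)\ge0$, then* $\hat\phi_j-\phi_j=W\Delta\phi_j+O(\varepsilon^2)$.

*Here $O(\varepsilon^p)$ is a term whose norm, in $\mathscr F$, $\mathbb R^m$ or $L^2[0,1]$, is at most $c\,\varepsilon^p$, with $c$ depending only on $m$ and $\|W\|$.*

**Proof.** Put $R=\hat P-P$ and
$$D=(\hat\Gamma-\lambda I)\hat P=\sum_{k\in\mathscr M}(\hat\lambda_k-\lambda)\,\hat\phi_k\otimes\hat\phi_k .$$
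By F1, $|\hat\lambda_k-\lambda|\le\varepsilon$ for $k\in\mathscr M$, so $D=O(\varepsilon)$. Multiply the identity $(\lambda I-\Gamma)\hat P=\Delta\hat P-D$ on the left, once by $W$ and once by $P$. By (2),
$$Q\hat P=W\Delta\hat P-WD,\qquad PD=P\Delta\hat P. \tag{3}$$
Expanding $R^2$, and then taking traces with $\operatorname{tr}R=0$, gives
$$R=Q\hat P+\hat PQ-R^2,\qquad \|R\|_{\mathscr F}^2=2\|Q\hat P\|_{\mathscr F}^2. \tag{4}$$
Hence $Q\hat P$ and $R$ are $O(\varepsilon)$. Now $D=\hat PD=PD+RD$, and so $WD=WRD$. Substituting $\hat P=P+R$ in (3), we get
$$Q\hat P=W\Delta P+W\Delta R-WRD=W\Delta P+O(\varepsilon^2), \tag{5}$$
$$D=P\Delta P+P\Delta R+RD=P\Delta P+O(\varepsilon^2). \tag{6}$$

(a) Insert (5) and its adjoint in the first identity of (4).

(b) The operators $D+\varepsilon\hat P$ and $P\Delta P+\varepsilon P$ are non-negative and have rank at most $m$. Their $m$ largest eigenvalues are therefore the entries of $(\hat\lambda_k-\lambda)_{k\in\mathscr M}$ and of $\mu(\Delta)$, each increased by $\varepsilon$. By (6), the two operators differ by $O(\varepsilon^2)+\varepsilon R=O(\varepsilon^2)$. Apply F1.

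(c) With $a=(\hat\phi_j,\phi_j)\in[0,1]$ we have $\hat\phi_j-\phi_j=R\phi_j+(1-a)\hat\phi_j$. By (a) and (2), $R\phi_j=W\Delta\phi_j+O(\varepsilon^2)$. Finally, $1-a\le1-a^2=\|Q\hat P\|^2_{\mathscr F}=O(\varepsilon^2)$. $\square$

The first-order bound on $R$ obtained along the way is a form of the $\sin\Theta$ theorem of Davis and Kahan (1970).

### 4.1. Consistency

This subsection is not used in the proof of Theorem 3.

**Theorem 1.** *If $h=h_n\to0$, then almost surely $\hat\lambda_{kh}\to\lambda$ for $k\in\mathscr M$ and $\hat P_h\to P$ in $\mathscr F$. If $m=1$, also $\hat\phi_{jh}\to\phi_j$ in $L^2[0,1]$ a.s.*

**Proof.** Let $M(r)=\sup_{0<h\le r}|X_h-X|$. The extended trajectories are bounded and uniformly continuous, so $M(r)\to0$ as $r\to0$. By Minkowski's inequality, $M(r)\le2|X|+|X(0)|+|X(1)|$, which is square integrable. For fixed $r$, (1) and the strong law give
$$\limsup_n\|\Gamma_{nh}-\Gamma_n\|_{\mathscr F}\le E\big[M(r)(2|X|+M(r))\big]\quad\text{a.s.}$$
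The right side tends to $0$ with $r$, by dominated convergence. Since $\Gamma_n\to\Gamma$ a.s. by F2, Proposition 2 finishes the proof. $\square$

To obtain rates, we compare the smoother with a contraction.

**Lemma 2.** *Under* (A$\alpha$) *there are non-random operators $T_h$ on $L^2[0,1]$ with $\|T_h\|\le1$, and a measurable function $Z$ of the trajectory with $EZ^2<\infty$, such that a.s.*
$$|X_h-T_hX|\le h^{\alpha/2}Z\quad\text{for all }h>0 .$$

**Proof.** For $\alpha=1$, let $(T_hx)(t)=\int_0^1K_h(t-s)x(s)\,ds$, which is a contraction by Young's inequality. Then $X_h-T_hX=X(0)a_h+X(1)b_h$, where
$$a_h(t)=\int_{t/h}^\infty K,\qquad b_h(t)=\int_{-\infty}^{(t-1)/h}K .$$
Both functions take values in $[0,1]$ and have integral at most $h\kappa_1$ over $[0,1]$. So we may take $Z=\sqrt{\kappa_1}\,(|X(0)|+|X(1)|)$.

For $\alpha=2$, take $T_h=I$ and use the standard difference-quotient argument. Put $Z_0=\liminf_k k\,\omega(1/k)$, so that $EZ_0^2\le L$ by Lemma 1 and Fatou's lemma. The function $\omega$ is subadditive and tends to $0$ at $0$. For $u>0$ we have $\omega(u)\le ku\,\omega(1/k)+\omega(u-\lfloor ku\rfloor/k)$, and hence $\omega(u)\le uZ_0$. It follows that $|X_h-X|\le\int K(z)\omega(hz)\,dz\le h\kappa_1Z_0$, and we take $Z=\kappa_1Z_0$. $\square$

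**Theorem 2** (Strong convergence rates). *Assume* (A$\alpha$), *$E|X|^4<\infty$ and $h=h_n\to0$. Then $|\hat\lambda_{kh}-\lambda|$ for $k\in\mathscr M$, $\|\hat P_h-P\|_{\mathscr F}$ and, if $m=1$, $|\hat\phi_{jh}-\phi_j|$ are almost surely*
$$O\big(\sqrt{\log\log n/n}+h^{\alpha/2}\big).$$
*In particular, multiplied by $\sqrt{\beta_n}$, they tend to $0$ a.s. whenever $\beta_n=o(n/\log n)$ and $\beta_nh^\alpha\to0$.*

**Proof.** With $T=T_h$, write
$$\Gamma_{nh}-\Gamma=(\Gamma_{nh}-T\Gamma_nT^*)+T(\Gamma_n-\Gamma)T^*+(T\Gamma T^*-\Gamma).$$
By (1) and Lemma 2, the first term has norm at most
$$h^{\alpha/2}\,\frac1n\sum_{i=1}^nZ_i\,(2|X_i|+h^{\alpha/2}Z_i),$$
which is $O(h^{\alpha/2})$ a.s. by the strong law. The second has norm at most $\|\Gamma_n-\Gamma\|_{\mathscr F}$, which is $O(\sqrt{\log\log n/n})$ a.s. by F2. By (1), the third has norm at most $2\sigma(E|TX-X|^2)^{1/2}$, which is $O(h^{\alpha/2})$ by Lemma 2 and Proposition 1. Apply Proposition 2. $\square$

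**Remark 1.** Theorems 1 and 2 of BF assume $\int K^2<\infty$ and Bernstein-type bounds on all even moments of $|X|$. Neither is needed here. We have also avoided the inequality $|X_h|\le|X|$ used there. With the constant extension, it fails for a trajectory that is a narrow spike at an endpoint.

### 4.2. Asymptotic distribution

When $E|X|^4<\infty$, let $U$ be the centred Gaussian element of $\mathscr F$ with the same covariance as $X\otimes X$. It is a.s. self-adjoint. Write $\xi_k=(X,\phi_k)$.

**Theorem 3.** *Assume $E|X|^4<\infty$, and either* (A1) *with $nh\to0$ or* (A2) *with $nh^2\to0$. Then the following limits hold in distribution.*

(a) *$\sqrt n(\hat P_h-P)\to WUP+PUW$ in $\mathscr F$. The limit is centred Gaussian.*

(b) *$(\sqrt n(\hat\lambda_{kh}-\lambda))_{k\in\mathscr M}\to\mu(U)$, the vector of ordered eigenvalues of $PUP$ on the range of $P$. If $X$ is Gaussian, $\mu(U)$ has density*
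$$\frac{1}{2^{m(m+3)/4}\,\lambda^{m(m+1)/2}\,c_m}\exp\Big(-\sum_{l=1}^m\frac{t_l^2}{4\lambda^2}\Big)\prod_{k<l}(t_k-t_l),\qquad t_1>\dots>t_m .$$

*If moreover $m=1$, then*

(c) *$\sqrt n(\hat\lambda_{jh}-\lambda)\to N(0,\operatorname{var}\xi_j^2)$. If $X$ is Gaussian, the variance is $2\lambda^2$.*

(d) *$\sqrt n(\hat\phi_{jh}-\phi_j)\to WU\phi_j$ in $L^2[0,1]$. The limit is centred Gaussian, with covariance function $\rho(t,s)=E[\xi_j^2\,(WX)(t)\,(WX)(s)]$. If $X$ is Gaussian,*
$$\rho(t,s)=\lambda\sum_{k\ne j}\frac{\lambda_k}{(\lambda-\lambda_k)^2}\,\phi_k(t)\phi_k(s).$$

**Proof.** By F2, $\sqrt n(\Gamma_n-\Gamma)\to U$. By Proposition 1, $\sqrt n\,E\|\Gamma_{nh}-\Gamma_n\|_{\mathscr F}=O(\sqrt{nh^\alpha})\to0$. Hence $\Delta=\Gamma_{nh}-\Gamma$ satisfies $\sqrt n\,\Delta\to U$, and $\sqrt n\,\|\Delta\|_{\mathscr F}^2\to0$ in probability. Multiply the expansions of Proposition 2 by $\sqrt n$. The continuous mapping theorem and Slutsky's lemma give the limits $WUP+PUW$, $\mu(U)$ and $WU\phi_j$.

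It remains to compute their laws. A continuous linear image of $U$ is centred Gaussian, with the covariance of the same image of $X\otimes X$. Thus the entries $(U\phi_k,\phi_l)$ have the covariances of the products $\xi_k\xi_l$. Likewise $WU\phi_j$ has the covariance of $\xi_jWX$, whose mean is $W\Gamma\phi_j=0$. This proves all the general assertions.

Now let $X$ be Gaussian. The $\xi_k$, $k\in\mathscr M$, are independent $N(0,\lambda)$. So the entries $(U\phi_k,\phi_l)$ with $k\le l$ in $\mathscr M$ are independent, with variance $2\lambda^2$ on the diagonal and $\lambda^2$ off it. At a symmetric matrix $A$, their joint density is
$$(4\pi\lambda^2)^{-m/2}(2\pi\lambda^2)^{-m(m-1)/4}\exp\big(-\operatorname{tr}A^2/(4\lambda^2)\big).$$
F3 gives the density in (b), which goes back to Anderson (1963). The diagonal variance gives (c). Finally, $\xi_j$ is independent of $WX=WQX$, so $\xi_jWX$ has covariance operator $\lambda W\Gamma W$. This is the formula in (d). $\square$

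**Remark 2.** BF state the closed forms in (b)–(d) without assuming that $X$ is Gaussian. In that generality they are false. Take $\phi_1=1$ and $\phi_2(t)=\sqrt2\cos\pi t$, and let $X$ be uniformly distributed on $\{\pm2\phi_1,\pm\phi_2\}$. Then $X$ is bounded, $\gamma$ is smooth, $\lambda_1=2$ and $\lambda_2=1/2$. For $j=1$, the limiting variance in (c) is $4$, whereas $2\lambda_1^2=8$. Also $\xi_1WX=0$, so $\rho=0$.

We have also corrected three misprints:

- the eigenvalue factors in their definition of the projections;
- the normalizing constant in (b);
- the factor $\phi_j(s)$ in place of $\phi_k(s)$ in (d).

Their operator $W_j$ has the opposite sign to $W$. This does not change the limit, because $U$ and $-U$ have the same law. Nor does it matter how $W$ acts on the null space of $\Gamma$, since $X$, and hence the range of $U$, is a.s. orthogonal to that space.
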